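# The circuit complexity of multicalibration and the size loss in the dense model theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *multicalibrated* predictor for $f$ splits the domain into level sets on which size-$s$ circuits cannot tell $f$ from a constant. We consider the strong form of this notion, in which each level set is tested by its own circuit and the advantages average to at most $\varepsilon$. The standard construction has size $O(s/\varepsilon^3)$. We show that a randomized predictor of size $\tilde O(1/\varepsilon^2)\cdot s$ always exists, and that it can be made deterministic with an extra factor polynomial in the input length. Size $\Omega(s/\varepsilon^2)$ is necessary for large $s$.

We also determine the size loss in the dense model theorem up to a constant factor. For density $\delta\le 1/2$, small model error $\varepsilon$, and indistinguishability error $\eta\le\varepsilon\delta/16$, it is
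$$\Theta\left(\frac{\log(1/\delta)}{\varepsilon}+\frac{\log^2(1/\delta)}{\varepsilon^2\log(1/\eta)}\right).$$
Thus the familiar loss of $1/\varepsilon^2$, which is optimal for the hardcore theorem, can be improved here. The lower bound is unconditional. It holds for all large circuit sizes, with a suitably chosen reference distribution.

## 1 Introduction

Several basic theorems of complexity theory replace an arbitrary object by a simple one that small circuits cannot tell apart from it. The hardcore theorem [Imp95] does this for a mildly hard function. The dense model theorem [GT08, TZ08, RTTV08, Gow10] does it for a dense subset of a pseudorandom set, and the regularity lemma [TTV09] for any bounded function.

**Multicalibration.** Multicalibration was introduced in algorithmic fairness [HKRR18], and it strengthens the regularity lemma. It partitions the domain into a few efficiently recognizable pieces on which the function looks constant. Casacuberta, Dwork, and Vadhan [CDV24] showed that such a partition yields stronger, piece-by-piece versions of the hardcore and dense model theorems. Its drawback has been the size of the circuit that computes the partition, and later work has sought cheaper substitutes [CGKR25].

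**The size loss.** Each of these theorems involves two circuit sizes, and every application pays for their ratio. Blanc, Hayderi, Koch, and Tan [BHKT24] proved that for the hardcore theorem with advantage $\varepsilon$, this ratio is $\Theta(1/\varepsilon^2)$, whatever the method of proof.

## 2 This work

We ask the same question for multicalibration and for the dense model theorem. In both cases the standard bound is not the right one. We give better constructions, together with unconditional lower bounds.

### 2.1 First result: The circuit complexity of multicalibration

Let $\mathcal C_s$ be the set of $\pm1$-valued circuits of size at most $s$. Fix a distribution $\mu$ on $\{\pm1\}^n$ and a function $f:\{\pm1\}^n\to[-1,1]$. A predictor $h$ with values in $[-1,1]$ is *$(s,\varepsilon)$-multicalibrated* if
$$\sum_v\ \max_{c\in\mathcal C_s}\ \mathbb E_{x\sim\mu}\big[\mathbf 1[h(x)=v]\,(f(x)-v)\,c(x)\big]\le\varepsilon. \tag{1}$$
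If $h$ is randomized, the expectation includes its coins.

The maximum in (1) is taken separately on each level set. This is *swap* multicalibration [GKR23], and it is the guarantee of [CDV24] averaged over the pieces. The potential argument of [HKRR18] achieves it in $O(1/\varepsilon^2)$ rounds. Each round adds one circuit for each of $O(1/\varepsilon)$ levels, for a total size of $O(s/\varepsilon^3)$. We know of no better previous bound for (1).

> **Theorem 1.** Let $0<\varepsilon\le 1/100$.
>
> 1. **Small predictors exist:** For all $n,s,\mu,f$, there is an $(s,\varepsilon)$-multicalibrated randomized predictor with $O(1/\varepsilon)$ values and size $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)\cdot s$. There is also a deterministic one whose size is larger by a factor of $\mathrm{poly}(n)$.
> 2. **They cannot be much smaller:** For all sufficiently large $s$, there is a Boolean $f$ on $O_\varepsilon(\log s)$ bits such that, under the uniform distribution, every $(s,\varepsilon)$-multicalibrated randomized predictor has size $\Omega(s/\varepsilon^2)$.

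**Multicalibration costs about as much as the hardcore theorem.** For Boolean $f$ we have $(1-vf)f=f-v$. So (1) says that reweighting level $v$ by $(1-vf)/2$ makes $f$ hard on that level, with the correlations summing to at most $\varepsilon/2$ [CDV24]. Theorem 1 provides hardcore measures on all the levels for the price that [BHKT24] show is needed for a single one, up to logarithmic factors.

**Remark (Size versus samples).** The *sample* complexity of multicalibration does grow as $\varepsilon^{-3}$, up to logarithmic factors [CLNR26]. Theorem 1 concerns the size of the predictor. Our proof examines quasipolynomially many circuits (in $1/\varepsilon$) and keeps few of them.

### 2.2 Second result: The size loss in the dense model theorem

A distribution $D$ is *$\delta$-dense* in $X$ if $\delta D(x)\le X(x)$ for all $x$. Distributions $X,Y$ are *$(s,\eta)$-indistinguishable* if $|\mathbb E_Xc-\mathbb E_Yc|\le\eta$ for all $c\in\mathcal C_s$. A *dense model* for $D$ is a distribution that is $\delta$-dense in $Y$ and $(s,\varepsilon)$-indistinguishable from $D$.

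The dense model theorem provides such a model whenever $D$ is $\delta$-dense in $X$ and larger circuits cannot distinguish $X$ from $Y$. For $\eta$ a small multiple of $\varepsilon\delta$, size $O(\log(1/\delta)/\varepsilon^2)\cdot s$ is known to suffice [RTTV08, Zha11].

> **Theorem 2.** Let $0<\varepsilon\le10^{-5}$, $0<\delta\le1/2$, and $0<\eta\le\varepsilon\delta/16$. Put
> $$\Lambda=\frac{\ln(1/\delta)}{\varepsilon}+\frac{\ln^2(1/\delta)}{\varepsilon^2\ln(1/\eta)}.$$
> The following hold with absolute constants $C,c>0$.
>
> 1. **A loss of $O(\Lambda)$ suffices:** For every $s\ge1$, if $X,Y$ are $(C\Lambda s,\eta)$-indistinguishable, then every $D$ that is $\delta$-dense in $X$ has a dense model.
> 2. **A loss of $\Omega(\Lambda)$ is necessary:** For all sufficiently large $s$, there are $(c\Lambda s,\eta)$-indistinguishable $X,Y$ on $O_{\varepsilon,\delta,\eta}(\log s)$ bits and a $D$ that is $\delta$-dense in $X$ but has no dense model.

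Take $\delta$ constant. In the usual regime $\eta=\Theta(\varepsilon)$, the loss is $\Theta(1/(\varepsilon^2\log(1/\varepsilon)))$. It decreases as $\eta$ shrinks until it reaches $\Theta(1/\varepsilon)$, and no smaller $\eta$ helps further.

The distribution $Y$ in part 2 is not uniform. General $Y$ is the setting of applications such as computational differential privacy [MPRV09]. For uniform $Y$, $\delta=1/2$, and $\eta$ not too small, Appendix A gives a lower bound within a factor $O(\log(1/\eta))$ of $\Lambda$.

**Relationship between Theorems 1 and 2.** The two upper bounds use different ideas. Both lower bounds come from one lifting theorem, Theorem 3 below.

### 2.3 Other related work

Kumar [Kum25] simplified the hardcore lower bound of [BHKT24] and extended its range of parameters. Zhang [Zha11] studied the query complexity of black-box proofs of dense model theorems, and Pietrzak and Skórski [PS16] proved oracle lower bounds for related statements about pseudoentropy. Our lower bounds involve no oracle and no restriction on the proof.

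Part 1 of Theorem 2 uses two-sided indistinguishability. We make no claim about the variant of the theorem that assumes only pseudodensity.

## 3 Proof overview for Theorem 1: Circuit complexity of multicalibration

It suffices to find a multicalibrated *piece* of mass $1/\mathrm{polylog}(1/\varepsilon)$, since we can remove it and repeat.

### 3.1 Coarse grids and witnesses

Round a predictor $h$ to a grid of spacing slightly below $\Delta$, where $\Delta\gg\varepsilon$. A round of updates now needs only $\tilde O(1/\Delta)$ circuits. However, $f$ may visibly vary by much more than $\varepsilon$ within a level.

Suppose we have a *$\Delta$-witness*: a bounded function $b$ with $\mathbb E[(f-h)b]\ge\Delta$. It separates points where $f$ tends to lie above the prediction from points where it tends to lie below. We try to cancel the visible variation by reweighting the two kinds of points. This takes $\tilde O(\Delta^2/\varepsilon^2)$ rounds, or $\tilde O(\Delta/\varepsilon^2)$ circuits, which is affordable at every scale $\Delta\le1$.

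### 3.2 Distilling a witness

The reweighting may fail, in which case we want a $2\Delta$-witness. Building one takes many $\Delta$-witnesses. Keeping all of their circuits would multiply the size by much more than two each time $\Delta$ doubles.

The main lemma avoids this. We track the correlation of the residual with
$$3u+b(1-u^2),$$
where $u(x)$ is a walk that starts at $0$ and is absorbed at $\pm1$, as in martingale boosting [LS05]. The choice of steps depends on $b$, but *the circuit for $u$ does not contain the circuit for $b$*.

When most points have been absorbed, either $u$ has inherited some of the correlation of $b$, or nearly all of it lies on the few remaining points. In the first case we keep $u$ and discard $b$. In the second we have a sparse witness, and two sparse witnesses with disjoint supports add. We therefore keep at most two recursively built circuits while almost doubling $\Delta$. The predictor $h=0$ has no witness with $\Delta>1$, so at some scale we must find a piece.

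## 4 Proof overview for Theorem 2: Size loss in the dense model theorem

### 4.1 The upper bound

If $D$ has no dense model, there are an average $t$ of size-$s$ circuits and a number $\theta$ such that $(t-\theta)_+$ separates $X$ from $Y$ [RTTV08]. The usual proof estimates $t$ by sampling. We instead expand a smoothed version of $(t-\theta)_+$ in frequencies $\omega=O(\log(1/\delta)/\varepsilon)$. Each $e^{i\omega t}$ has an unbiased estimator that uses about $q$ circuits and has magnitude about $e^{\omega^2/2q}$. The smaller $\eta$ is, the larger the magnitude we can tolerate.

Polynomial approximation was used for dense models with very small $\eta$ in [TZ08, Gow10, RTTV08]. The logarithmic gain over sampling, and the moment matching used below, have counterparts in the estimation of nonsmooth functionals [LNS99, CL11, JHW18].

### 4.2 Lifting from juntas to circuits

We first prove the lower bound for *$d$-juntas*, functions that depend on at most $d$ coordinates. There $X$ and $Y$ are mixtures of biased coins whose biases have matching moments. We then apply the following theorem.

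> **Theorem 3 (Lifting).** There is an absolute constant $c>0$ such that the following holds for all $k\ge1$, $\eta\in(0,1)$, and $s\ge s_0(k,\eta)$. There is a map $z:\{\pm1\}^n\to\{\pm1\}^k$, with $n=O_{k,\eta}(\log s)$ and all fibers of equal size, such that:
>
> 1. Each coordinate $z_i$ is in $\mathcal C_s$.
> 2. For each $1\le d\le k$ and each randomized $[-1,1]$-valued circuit $F$ of size at most $cds$, there is a $d$-junta $g:\{\pm1\}^k\to[-1,1]$ such that, for uniform $x$,
> $$\big|\mathbb E[F(x)\mid z(x)=y]-g(y)\big|\le\eta\qquad\text{for every }y.$$

Lifting juntas to circuits through independent random functions is the idea of [BHKT24]. Their theorem transfers the hardness of one function under the uniform distribution. We need to handle every distribution with arbitrarily small error, so we prove a simulation statement in the style of [GPW17]. Its closest predecessor is Hirahara's information extraction lemma [Hir22], which was also used with random tables and mass production.

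## 5 Preliminaries

**Notation.** We write $y_+=\max(y,0)$. Circuits use all gates of fan-in two, so $\mathcal C_s$ contains the constants and is closed under negation. Randomized circuits also read uniform coins. Real outputs are written in binary fixed point, with each output bit a gate.

**Fact 5.1 (Standard circuit bounds).**

1. Up to renaming coins, there are $2^{O(S\log(S+n))}$ randomized circuits of size at most $S$ on $n$ inputs.
2. A symmetric Boolean function of $m$ bits has size $O(m)$.
3. There is a $q$-wise independent family of functions from $n$ bits to $t$ bits, each of size $O(q(n+t)^2)$.

**Fact 5.2 (Mass production [Uhl74]).** There is an absolute constant $C_0$ such that for every fixed $r$, all large $\ell$, and every Boolean $w$ on $\ell$ bits, the map $(a_1,\dots,a_r)\mapsto(w(a_1),\dots,w(a_r))$ has size at most $C_02^\ell/\ell$.

**Fact 5.3 (Chebyshev).** If a polynomial $Q$ of degree at most $m$ satisfies $|Q|\le1$ on $[-1,1]$, then $|Q(3)|\le6^m$.

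## 6 Lifting juntas to circuits: Proof of Theorem 3

Let $\theta=\eta2^{-k}$, and fix $r$ with $2^{-r}\le\theta^2/2$. Let $N=2^\ell$ be maximal subject to $(C_0+1)N/\ell\le s$. Choose independent uniformly random tables $w_1,\dots,w_k:[N]\to\{\pm1\}$.

An input $x$ consists of $k$ blocks $(a_i,b_i)\in[N]^r\times\{\pm1\}$. Define
$$W_i(a_i)=\prod_{j=1}^rw_i(a_{ij}),\qquad z_i(x)=b_iW_i(a_i).$$
The fibers of $z$ have equal size, and Fact 5.2 gives part 1.

**Claim 6.1.** For nonempty $U\subseteq[k]$ and any fixed $[-1,1]$-valued function $T$ of $(a_i)_{i\in U}$,
$$\Pr_w\Big[\,\big|\mathbb E_a\big[T\textstyle\prod_{i\in U}W_i\big]\big|>\theta\Big]\le\frac2{\theta^2}\big(2e^{-N/8}\big)^{|U|}.$$

*Proof.* Call a tuple $(w_i)_{i\in U}$ *bad* if the event holds. Call two tuples *close* if $|\mathbb E_a[w_i(a)w_i'(a)]|>1/2$ for every $i\in U$. For two tuples that are not close, the functions $\prod_iW_i$ have inner product at most $2^{-r}$ in absolute value.

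Take a maximal family of $M$ bad tuples, no two close. If $M>0$, sum their functions with suitable signs and apply Cauchy–Schwarz. This gives $M^2\theta^2<M+M^22^{-r}$, so $M<2/\theta^2$. Every bad tuple is close to a member of the family. By Hoeffding's inequality, a random tuple is close to a given one with probability at most $(2e^{-N/8})^{|U|}$. ∎

Fix a circuit $F$ and put $P_S=\mathbb E[F(x)\prod_{i\in S}z_i(x)]$. Then
$$\mathbb E[F(x)\mid z(x)=y]=\sum_{S\subseteq[k]}P_S\prod_{i\in S}y_i.$$
Call $S$ *heavy* if $|P_S|>\theta$, and let $J$ be the union of the heavy sets. Averaging the displayed function over the coordinates outside $J$ gives a $[-1,1]$-valued junta on $J$. It changes each value by at most $2^k\theta=\eta$. It remains to ensure that $|J|\le d$.

If $|J|>d$, there are heavy sets $S_1,\dots,S_p$, with $p\le k$, whose differences $U_j=S_j\setminus\bigcup_{i<j}S_i$ are nonempty and have total size greater than $d$. Fix such a sequence, and reveal the tables in $U_1,U_2,\dots$ in order. The coefficient $P_{S_j}$ depends only on the tables in $S_j$. Given the earlier tables, it has the form in Claim 6.1 with $U=U_j$. Multiplying these conditional probabilities and summing over sequences gives
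$$\Pr[|J|>d]\le O_{k,\eta}(1)\cdot e^{-Nd/8}.$$

We have $s=O(N/\ell)$, and $\log_2(ks+n)\le2\ell$ for large $s$. So for a small absolute constant $c$, there are at most $e^{Nd/16}$ circuits of size at most $cds$. For large $s$, a union bound over these circuits and over $d$ shows that some choice of tables works for all of them. ∎

## 7 Proof of Theorem 1

### 7.1 Notation and basic definitions

Let $\varepsilon_0=2^{-\ell}$, with $\ell\ge2$ to be chosen later. Let $\zeta$ be the power of two in $(1/(64\ell),1/(32\ell)]$, and set
$$K=18/\zeta,\qquad H=32\ell/\zeta.$$
In this section, $\tilde O$ hides factors polynomial in $\ell$.

**Definition 7.1 (Pieces and witnesses).** A *piece* is a pair $(w,p)$ of functions, where $w$ takes values in $[0,1]$ and $p$ is real-valued. Its *mass* is $\mathbb E[w]$, and its *error* is
$$\sum_v\max_{c\in\mathcal C_s}\mathbb E\big[w\,\mathbf 1[p=v]\,(f-v)\,c\big].$$
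It is *good* if its mass is at least $\zeta^2/256$ and its error is at most $2\varepsilon_0$.

For a real-valued function $h$ and a set $W$, a *$\Delta$-witness for $(h,W)$* is a $[-1,1]$-valued function $b$ that vanishes outside $W$ and satisfies $\mathbb E[(f-h)b]\ge\Delta$.

Computing an object *from* $h,W$ means computing it from $x$, $h(x)$, and $\mathbf 1_W(x)$. All numbers on wires below are dyadic with $O(\ell^2)$ bits, so each arithmetic operation takes $\tilde O(1)$ gates.

### 7.2 Distilling a witness

**Lemma 7.2.** Let $\varepsilon_0\le\Delta\le1$ and $|h|\le H$, and let $b$ be a $\Delta$-witness for $(h,W)$. There is a $[-1,1]$-valued function $u$, vanishing outside $W$ and computed from $h,W$ alone with $\tilde O(s\Delta/\varepsilon_0^2)$ gates, for which one of the following holds. Write $A=\{x\in W:|u(x)|<1\}$.

1. A good piece is computed from $h,W,u,b$ with $\tilde O(1)$ gates.
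2. A $K\Delta$-witness for $(h,W)$ is computed from $W,u,b$ with $\tilde O(1)$ gates.
3. The function $u$ is a $\zeta\Delta$-witness for $(h,W)$.
4. We have $\mu(A)<\zeta^2/16$, and $b(1-u^2)$ is a $(1-7\zeta)\Delta$-witness for $(h,A)$.

*Proof.* Round $h$ to a dyadic grid of $V=\Theta(H/(\zeta\Delta))$ points, obtaining $p$ with $|p-h|\le\zeta\Delta$. Let $\alpha$ be the power of two in $(\varepsilon_0/(2K\Delta),\varepsilon_0/(K\Delta)]$. Start with $u=0$. For the current $u$, define
$$G=3u+b(1-u^2),\qquad\Phi=\mathbb E[(f-p)G],\qquad w=\mathbf 1_A\cdot\frac{3-2bu}{8}.$$
Then $|G|\le3$, and $w\in[1/8,5/8]$ on $A$. Initially $\Phi\ge(1-\zeta)\Delta$. Repeat the following steps.

- If $\mathbb E[(f-p)b\mathbf 1_A]\ge2K\Delta$ or $\Phi\ge8K\Delta$, stop. Then $b\mathbf 1_A$ or $G/4$ is a $(2K-\zeta)\Delta$-witness, which gives outcome 2.
- If $(w,p)$ has error at most $\varepsilon_0$, stop.
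- Otherwise, choose a maximizing circuit $c_v$ for each level $v$. Put $c(x)=c_{p(x)}(x)$, and replace $u$ by $u+\alpha c\mathbf 1_A$.

The values of $u$ remain multiples of $\alpha$ in $[-1,1]$. Since $c^2=1$, an update increases $\Phi$ by
$$8\alpha\,\mathbb E[(f-p)wc]-\alpha^2\,\mathbb E[(f-p)b\mathbf 1_A]\ \ge\ 8\alpha\varepsilon_0-2K\Delta\alpha^2\ \ge\ \frac{\varepsilon_0^2}{K\Delta}.$$
So there are $O(K^2\Delta^2/\varepsilon_0^2)$ updates. Each takes $\tilde O(sV)$ gates and does not read $b(x)$. This proves the size bound.

Suppose that we stop at the second step. If $\mu(A)\ge\zeta^2/16$, then $(w,p)$ has mass at least $\zeta^2/128$ and error at most $\varepsilon_0$, which gives outcome 1. Otherwise, since $\Phi$ never decreased,
$$3\,\mathbb E[(f-h)u]+\mathbb E[(f-h)b(1-u^2)]\ \ge\ \Phi-3\zeta\Delta\ \ge\ (1-4\zeta)\Delta.$$
If outcome 3 fails, the second term is at least $(1-7\zeta)\Delta$. The function $b(1-u^2)$ vanishes outside $A$, so this is outcome 4. ∎

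### 7.3 Finding one good piece

Let $\Delta_j=\varepsilon_0(2-16\zeta)^j$, and let $J$ be the least index with $\Delta_J>1$. Then $J\le2\ell$ and $(1-8\zeta)^J\ge1/2$. Since $\Delta_J\le2$, it follows that $2^J\le4/\varepsilon_0$.

**Lemma 7.3.** Let $0\le j\le J$. Suppose that $|h|\le16(J-j)/\zeta$ and $\mu(W)\ge1-2\zeta(J-j)$. Then a good piece or a $\Delta_j$-witness for $(h,W)$ can be computed from $h,W$ with $T_j$ gates, where
$$T_0=\tilde O(s/\varepsilon_0),\qquad T_{j+1}=2T_j+\tilde O(s\Delta_j/\varepsilon_0^2).$$

*Proof.* The hypotheses imply $|h|\le H$ and $\mu(W)\ge7/8$.

For $j=0$, round $h$ to a multiple $p$ of $\varepsilon_0$. If $(\mathbf 1_W,p)$ is not good, its error exceeds $2\varepsilon_0$. The maximizing circuits then give the $\varepsilon_0$-witness $\mathbf 1_W(x)c_{p(x)}(x)$.

Now assume the lemma for $j$, and let $h,W$ satisfy the hypotheses for $j+1$. Put
$$\Delta=\Delta_j,\qquad R=16\Delta/\zeta,\qquad\kappa=\zeta^2/16.$$
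We maintain a function $U$, initially $0$, and a set $Z$, initially empty. The invariants are that $U$ vanishes outside $W$, that $|U|\le1$ and $\mu(Z)\le\zeta$, and that
$$\Psi:=\mathbb E[(f-h)U]-\tfrac R2\,\mathbb E[U^2]\ge0.$$

At the start of an iteration, if $\mathbb E[(f-h)U]\ge2\Delta$, return the witness $U$. Otherwise $\Psi\ge0$ gives $\mathbb E[U^2]\le\zeta/4$, and hence $\Pr[|U|>1/2]\le\zeta$. Therefore
$$h'=h+RU,\qquad W'=\{x\in W\setminus Z:|U(x)|\le1/2\}$$
satisfy the hypotheses for $j$. Apply the induction hypothesis to them. If it gives a good piece, return that piece. Otherwise it gives a $\Delta$-witness $b$ for $(h',W')$. Apply Lemma 7.2 to $b$, and act according to the outcome.

*Outcome 1.* Return the good piece.

*Outcome 2.* Return the new witness. Its correlation with $f-h$ is at least $K\Delta-R\ge2\Delta$.

*Outcome 3.* Replace $U$ by $U+\kappa u$, discard $b$, and continue. Since $u$ vanishes where $|U|>1/2$, we still have $|U|\le1$. The potential $\Psi$ increases by
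$$\kappa\,\mathbb E[(f-h')u]-\tfrac R2\kappa^2\,\mathbb E[u^2]\ \ge\ \kappa\zeta\Delta/2.$$
As $\Psi<2\Delta$ in every iteration that reaches this point, this outcome occurs $O(\zeta^{-3})$ times.

*Outcome 4.* The correlation of $b(1-u^2)$ with $f-h$ is at least
$$(1-7\zeta)\Delta-R\,\mu(A)\ge(1-8\zeta)\Delta.$$
The first time this happens, store this function, set $Z=A$, and continue. The second time, return its sum with the stored function. The two supports are disjoint, so the sum is a $\Delta_{j+1}$-witness for $(h,W)$.

It remains to count gates. There are $O(\zeta^{-3})$ iterations. In each of them, $U,Z,h',W'$, and $u$ are computed from $h,W$ and the earlier functions $u$, without any of the functions $b$. Together they take $\tilde O(s\Delta/\varepsilon_0^2)$ gates. The returned object also needs at most two outputs of the induction hypothesis, namely the stored one and the last one. ∎

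Since $\Delta_j\le2^j\varepsilon_0$, the recurrence gives
$$T_J\le(J+1)2^J\cdot\tilde O(s/\varepsilon_0)=\tilde O(s/\varepsilon_0^2).$$
Apply Lemma 7.3 with $j=J$, $h=0$, and $W$ the whole domain. No witness exists, because $|f|\le1<\Delta_J$. We conclude:

**Corollary 7.4.** For every $\mu$ and $f$, there is a good piece of size $\tilde O(s/\varepsilon_0^2)$.

### 7.4 Proof of the randomized upper bound

Let $m=\zeta^2/512$, and choose the least $\ell\ge2$ with $2\varepsilon_0/m\le\varepsilon/8$. Then $\varepsilon_0=\varepsilon/\mathrm{polylog}(1/\varepsilon)$.

Set $\rho_1\equiv1$. In phase $i$, apply Corollary 7.4 to the distribution proportional to $\rho_i\mu$. Call the resulting piece $(w_i,p_i)$, and set $\rho_{i+1}=\rho_i(1-w_i)$. Each phase removes at least an $m$ fraction of the remaining mass. After $\tilde O(1)$ phases, the remainder $\rho$ satisfies $\mathbb E[\rho]\le\varepsilon/8$.

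Under $\mu$, the piece $(\rho_iw_i,p_i)$ has error at most
$$2\varepsilon_0\,\mathbb E[\rho_i]\le(\varepsilon/8)\,\mathbb E[\rho_iw_i].$$
Add $(\rho,0)$ as a last piece. The weights of all the pieces sum to $1$ at every point, and their errors sum to at most $\varepsilon/4$.

On input $x$, the predictor goes through the phases and stops at phase $i$ with probability $w_i(x)$. If it never stops, it uses the last piece. This assigns $x$ to a cell $(i,p_i(x))$. The predictor outputs the mean of $f$ on that cell, rounded to a dyadic grid with spacing in $(\varepsilon/2,\varepsilon]$. There are $\tilde O(1/\varepsilon)$ cells, so these values can be hardwired.

Replacing a cell's value by its mean at most doubles its error, because $\mathcal C_s$ contains the constants. Rounding adds at most $\varepsilon/2$ in total. Merging cells with the same output cannot increase the error. Hence (1) holds. ∎

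### 7.5 Proof of the deterministic upper bound

The predictor above needs no coins if all weights are in $\{0,1\}$. Fractional weights arise only in outcome 1 of Lemma 7.2.

We may assume $s\le2^n$, since otherwise we can compute a rounding of $f$ directly. Fix an even $q=O(sn+\ell)$ with $2^q\ge4V|\mathcal C_s|$ for every grid size $V$ used in Lemma 7.2.

**Claim 7.5.** There is a threshold $\theta=\varepsilon_0^2/(q\cdot\mathrm{poly}(\ell))$ with the following property. Suppose that $\mu(x)\le\theta$ for all $x$. Then outcome 1 of Lemma 7.2 can be converted into a good piece with $\{0,1\}$ weights or into a $K\Delta$-witness, using $\tilde O(s\Delta/\varepsilon_0^2)\cdot\mathrm{poly}(n)$ more gates.

*Proof.* Let $a_x=\mu(x)(f(x)-p(x))\mathbf 1_A(x)$. Put $\sigma_v^2=\sum_{x:p(x)=v}a_x^2$ and $\sigma^2=\sum_v\sigma_v^2$.

Use a $q$-wise independent hash to round $w(x)$ to $w'(x)\in\{0,1\}$, with $\mathbb E[w'(x)]=w(x)$. For fixed $v$ and $c$, the sum $\sum_{x:p(x)=v}(w'(x)-w(x))a_xc(x)$ has the same $q$th moment as under full independence. That moment is $O(q\sigma_v^2)^{q/2}$. So for an absolute constant $C_1\ge1$, the sum exceeds $C_1\sqrt q\,\sigma_v$ with probability at most $2^{-q}$. Also, the mass of $w'$ has variance at most $\theta$.

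By a union bound, Chebyshev's inequality, and Cauchy–Schwarz, some hash gives mass at least $\zeta^2/256$ and error at most $\varepsilon_0+C_1\sqrt{qV}\sigma$. This piece is good if
$$\sigma\le\sigma_0:=\varepsilon_0/(C_1\sqrt{qV}).$$

If $\sigma>\sigma_0$, we build a witness by the hashing method of [ACR97] (see also [Kum25]). Let $Q$ be the least power of two with $Q\ge16K^2\Delta^2/\sigma_0^2$. Then $Q=\tilde O(q\Delta/\varepsilon_0^2)$. We have $|a_x|\le(H+2)\theta$ and $V\Delta=\tilde O(1)$. Hence a threshold $\theta$ of the stated form, independent of $\Delta$, ensures $a_x^2\le\sigma_0^2/Q$.

Give each $x$ a uniform bucket $\pi(x)\in[Q]$ and a uniform sign $\xi(x)$, with the pairs $4$-wise independent. The bucket sums $Z_j=\sum_{x:\pi(x)=j}\xi(x)a_x$ satisfy
$$\mathbb E[Z_j^2]=\sigma^2/Q,\qquad\mathbb E[Z_j^4]\le4\sigma^4/Q^2.$$
Hölder's inequality gives $\mathbb E|Z_j|\ge\sigma/(2\sqrt Q)$. So some hash has $\sum_j|Z_j|\ge2K\Delta$. For that hash, $\mathbf 1_A(x)\,\xi(x)\,\mathrm{sign}(Z_{\pi(x)})$ is a $K\Delta$-witness. It needs only the hash and a table of $Q$ signs. ∎

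For distributions with all atoms at most $\theta$, Lemma 7.3 and Corollary 7.4 now hold with $\{0,1\}$ weights. The additive term in the recurrence, and hence the final size, grows by a factor of $\mathrm{poly}(n)$.

For a general distribution, begin each phase of Section 7.4 by listing the at most $2/\theta$ points of current probability greater than $\theta/2$. If they carry at least half of the mass, use them as the piece, with $f$ rounded to a multiple of $\varepsilon_0$. Otherwise, condition on their complement, where all atoms are at most $\theta$, and find a good piece there. In both cases we obtain a $\{0,1\}$-weighted piece of mass at least $m$ and error at most $2\varepsilon_0$, which is all that Section 7.4 uses. Each list takes $\tilde O(n/\theta)$ gates. ∎

### 7.6 Proof of the lower bound

Let $k$ be the largest odd integer at most $1/(16\varepsilon^2)$. Apply Theorem 3 with $\eta=\varepsilon$, and let $f=\mathrm{Maj}_k\circ z$. For every $i$,
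$$\mathbb E[fz_i]\ge\sqrt{2/(\pi k)}\ge3\varepsilon.$$
A predictor $h$ of size at most $c(k-1)s$ is simulated by a junta that omits some coordinate $i$. For that coordinate $|\mathbb E[hz_i]|\le\varepsilon$, so $\mathbb E[(f-h)z_i]\ge2\varepsilon$. Using $z_i$ on every level violates (1). ∎

## 8 Proof of Theorem 2

Write $\lambda=\ln(1/\delta)$ and $L=\ln(1/\eta)$. For a function $F$, write $\Gamma(F)=\mathbb E_XF-\mathbb E_YF$.

### 8.1 Proof of the upper bound

**Lemma 8.1.** Let $t$ be a convex combination of circuits in $\mathcal C_s$, and let $q\ge1$. Suppose that $X,Y$ are $(C_2qs,\eta)$-indistinguishable, for a large absolute constant $C_2$. Then for $0\le\omega\le q$,
$$|\Gamma(e^{i\omega t})|\le\eta\,e^{\omega^2/(2q)}+2e^{-q}.$$

*Proof.* If $N$ is Poisson with mean $q$, then $e^{i\omega t}=\mathbb E_N[(1+i\omega t/q)^N]$. For fixed $N$, this power is the expectation of $\prod_{j\le N}(1+i\omega c_j/q)$, where the $c_j$ are drawn independently from the combination.

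The product is symmetric in the bits $c_j(x)$ and has modulus $R^N$, where $R=\sqrt{1+\omega^2/q^2}$. After dividing by $R^N$ and rotating by any phase, its real part is an average of $\pm1$-valued symmetric functions. Thus $|\Gamma((1+i\omega t/q)^N)|$ is at most $\eta R^N$ when $N\le5q$. It is always at most $2R^N$. Finally,
$$\mathbb E[R^N]=e^{q(R-1)}\le e^{\omega^2/(2q)},\qquad\mathbb E\big[R^N\mathbf 1[N>5q]\big]\le2^{-5q}e^{q(2R-1)}\le e^{-q}.\qquad∎$$

Set
$$B=100\lambda/\varepsilon,\qquad q=B+8B^2/L=O(\Lambda),\qquad\beta=\varepsilon/(8\sqrt\lambda).$$
Suppose that $X,Y$ are $(C_2qs,\eta)$-indistinguishable and that $D$ has no dense model.

**A smooth function that separates $X$ from $Y$.** By the minimax theorem, some convex combination $t$ of circuits in $\mathcal C_s$ has $\mathbb E_Dt\ge\mathbb E_Mt+\varepsilon$ for every $M$ that is $\delta$-dense in $Y$. Take $M$ to be the $\delta$ fraction of $Y$ on which $t$ is largest, and let $\theta\in[-1,1]$ be its cutoff. Then
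$$\delta\,\mathbb E_D[t-\theta]\ge\mathbb E_Y(t-\theta)_++\varepsilon\delta.\tag{2}$$

Let $y=t-\theta-\varepsilon/2$, so that $|y|\le3$. For a standard Gaussian $g$, let $F_0=\mathbb E_g(y+\beta g)_+$. The Gaussian tail bound gives
$$\mathbb E(\beta g-\varepsilon/2)_+\le\beta\delta^8/\sqrt{2\pi}\le\varepsilon\delta/1000.$$
Therefore $y_+\le F_0\le(t-\theta)_++\varepsilon\delta/1000$. Since $X\ge\delta D$ and $F_0\ge0$, we have $\mathbb E_XF_0\ge\delta\,\mathbb E_Dy$. With (2), this gives $\Gamma(F_0)\ge0.499\,\varepsilon\delta$.

Let $T(y)$ be the distance from $y$ to $8\mathbb Z$, and put $\omega_j=\pi j/4$. The Fourier series of $T$ gives
$$F_1:=\frac{y+\mathbb E_gT(y+\beta g)}2=\frac y2+1-\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\beta^2\omega_j^2/2}\cos(\omega_jy)}{j^2}.$$
For all real $u$ we have $0\le|u|-T(u)\le2(|u|-4)_+$. Hence $|F_0-F_1|\le\mathbb E(\beta|g|-1)_+\le\varepsilon\delta/500$, and
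$$\Gamma(F_1)\ge0.49\,\varepsilon\delta.\tag{3}$$

**Bounding each frequency.** The linear term contributes at most $\eta/2$ to $\Gamma(F_1)$. The terms with $\omega_j>B$ contribute at most $4\delta^{78}/B\le\varepsilon\delta/100$. Apply Lemma 8.1 to the other terms, noting that $4e^{-q}\le\varepsilon\delta/100$. We obtain
$$\Gamma(F_1)\le\frac\eta2+\frac{\varepsilon\delta}{50}+\eta S,\qquad S=\sum_{j\ge1:\ \omega_j\le B}\frac1{j^2}\exp\Big(\frac{\omega_j^2}{2q}-\frac{\beta^2\omega_j^2}2\Big).$$
Every exponential in $S$ is at most $e^{B^2/(2q)}\le\eta^{-1/16}$. We check that $\eta S\le\varepsilon\delta/4$ in three cases.

- Suppose $\eta\le(\varepsilon\delta)^2$. Then $\eta S\le2\eta^{15/16}\le\varepsilon\delta/4$.
- Suppose $\eta>(\varepsilon\delta)^2$ and $\delta\le\varepsilon$. Then $L\le4\lambda$, so $q\ge1/\beta^2$ and $S\le2$.
- Suppose $\eta>(\varepsilon\delta)^2$ and $\delta>\varepsilon$. Then $\eta^{-1/16}\le\varepsilon^{-1/4}$. The terms with $j\le\sqrt q$ sum to at most $3$. The others sum to at most $2\varepsilon^{-1/4}/\sqrt q\le1$. So $S\le4$.

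The last two cases suffice because $\eta\le\varepsilon\delta/16$. Thus $\Gamma(F_1)\le0.31\,\varepsilon\delta$, contradicting (3). ∎

### 8.2 Two distributions with matching moments

Let $\delta'=\min(\delta,1/36)$ and $m=\lfloor\log_6(1/\delta')\rfloor$. Then $m\ge2$, $m=\Theta(\lambda)$, and $\delta'\ge\delta/18$.

**Lemma 8.2.** Let $r\ge m$ be an integer, and let $a=m/(400r)$. There are distributions $\mu_0,\mu_1$ on $[-1,1]$ whose difference $\nu=\mu_1-\mu_0$ satisfies:

1. $\int t^j\,d\nu=0$ for $0\le j\le r$, and $|\nu|([-1,1])\le1$.
2. $\int t_+\,d\nu\ge\delta'a$.

Moreover, $\mu_1((0,1])\le\delta$ and $\mu_1(\{0\})\ge1/2$.

*Proof.* On continuous functions, consider the norm
$$\|F\|=\max\Big(\tfrac1{\delta'}\sup_{[-1,0]}|F|,\ \sup_{[0,1]}|F|\Big).$$
We first show that no real polynomial $P$ of degree at most $r$ has $\|P-t_+\|\le a$.

Suppose that one does, and let $F(z)=P(\sin z)$. For real $z$,
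$$|F(z)|\le|z|+a\le\sqrt2\,|z+ia|.$$
The function $e^{irz}F(z)/(z+ia)$ is holomorphic on the closed upper half-plane and tends to zero at infinity there. The maximum principle and conjugation symmetry give $|F(z)|\le\sqrt2(|z|+a)e^{r|z|}$ for all complex $z$. In particular, $|F|\le600ae^m$ on the circle $|z|=400a$.

Let $Q$ be the degree-$m$ Taylor polynomial of $F$ at $0$. By Cauchy's estimates,
$$|F-Q|\le E:=7a(e/100)^m\qquad\text{on }[-4a,4a].$$
So $|Q|\le\delta'a+E$ on $[-4a,0]$. Fact 5.3, rescaled to this interval, gives
$$F(4a)\le6^m(\delta'a+E)+E\le a+14a(0.06e)^m<2a.$$
But $F(4a)\ge\sin(4a)-a\ge2a$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_0$ of dual norm at most $1$ that annihilates polynomials of degree at most $r$ and has $\int t_+\,d\nu_0\ge a$. The bound on the dual norm implies $|\nu_0|([-1,1])\le1/\delta'$ and $|\nu_0|((0,1])\le1$.

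Put $\nu=\delta'\nu_0$. Its positive and negative parts have the same mass, which is at most $1/2$. Add an atom at $0$ to each to make them probability distributions $\mu_1$ and $\mu_0$. ∎

### 8.3 Proof of the lower bound

Let
$$r_1=\lceil\log_2(2/\eta)\rceil,\qquad r_2=\lfloor m/(14400\varepsilon)\rfloor,\qquad r=\min(r_1,r_2).$$
Our assumptions on $\varepsilon$ and $\eta$ give $r\ge m$. Apply Lemma 8.2, and set $\tau=36\varepsilon/a=14400\varepsilon r/m\le1$.

Form $\mu_*$ by taking all of $\mu_1$ on $(0,1]$, adding enough of its atom at $0$ to reach mass $\delta$, and normalizing. Then $\mu_*$ is $\delta$-dense in $\mu_1$, and its mean is $\mathbb E_{\mu_1}[t_+]/\delta$.

Let $k$ be sufficiently large in terms of $\varepsilon,\delta,\eta$. Define $X^\circ,Y^\circ,D^\circ$ on $\{\pm1\}^k$ by drawing $t$ from $\mu_1,\mu_0,\mu_*$ respectively, and then drawing $k$ independent bits of mean $\tau t$. Then $D^\circ$ is $\delta$-dense in $X^\circ$.

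**Some coordinate exposes every model.** Let $\bar y$ be the average of the bits. If $M^\circ$ is $\delta$-dense in $Y^\circ$, then
$$\mathbb E_{M^\circ}[\bar y]\le\frac{\mathbb E_{Y^\circ}[\bar y_+]}\delta\le\frac{\tau\,\mathbb E_{\mu_0}[t_+]+k^{-1/2}}\delta.$$
It follows that
$$\mathbb E_{D^\circ}[\bar y]-\mathbb E_{M^\circ}[\bar y]\ge\frac{\tau\delta'a-k^{-1/2}}{\delta}\ge2\varepsilon-\frac1{\delta\sqrt k}>\varepsilon.$$
So some coordinate distinguishes $D^\circ$ from $M^\circ$ with advantage greater than $\varepsilon$.

**Juntas cannot distinguish $X^\circ$ from $Y^\circ$.** The expectations of a degree-$j$ monomial differ by $\tau^j\int t^j\,d\nu$. By Cauchy–Schwarz and Parseval, every $[-1,1]$-valued $d$-junta has advantage at most
$$\Big(\sum_{j>r}\binom dj\tau^{2j}\Big)^{1/2}.$$
This is zero if $d\le r$. Since $\binom dj\le(ed/r)^j$ for $j>r$, it is at most $2^{-r}$ if $d\le r/(11\tau^2)$.

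If $r=r_1$, take $d=\max(r,\lfloor r/(11\tau^2)\rfloor)$. Then $d=\Omega(r/\tau^2)=\Omega(\lambda^2/(\varepsilon^2L))$. Also $r/\tau^2\ge r/\tau=\Omega(\lambda/\varepsilon)$.

If $r=r_2<r_1$, take $d=r=\Omega(\lambda/\varepsilon)$. Here $L=\Omega(\lambda/\varepsilon)$, so $\Lambda=O(\lambda/\varepsilon)$.

In both cases $d=\Omega(\Lambda)$, and the advantage is at most $\eta/2$.

**Lifting.** Apply Theorem 3 with error $\eta/4$. Obtain $X,Y,D$ by drawing $y$ from $X^\circ,Y^\circ,D^\circ$ and then drawing a uniform point of $z^{-1}(y)$. Then $D$ is $\delta$-dense in $X$, and $X,Y$ are $(cds,\eta)$-indistinguishable.

If $M$ is $\delta$-dense in $Y$, then $z(M)$ is $\delta$-dense in $Y^\circ$. So some $z_i\in\mathcal C_s$ distinguishes $M$ from $D$ with advantage greater than $\varepsilon$. ∎

## References

[ACR97] A. Andreev, A. Clementi, J. Rolim. Optimal bounds for the approximation of Boolean functions and some applications. *Theoretical Computer Science*, 1997.

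[BHKT24] G. Blanc, A. Hayderi, C. Koch, L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. *FOCS*, 2024.

[CDV24] S. Casacuberta, C. Dwork, S. Vadhan. Complexity-theoretic implications of multicalibration. *STOC*, 2024.

[CGKR25] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold. How global calibration strengthens multiaccuracy. *FOCS*, 2025.

[CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[GKR23] P. Gopalan, M. Kim, O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*, 2023.

[Gow10] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, 2010.

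[GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[GT08] B. Green, T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 2008.

[Hir22] S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

[JHW18] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

[Kum25] V. M. Kumar. Most juntas saturate the hardcore lemma. arXiv:2510.25165, 2025.

[LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

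[LS05] P. Long, R. Servedio. Martingale boosting. *COLT*, 2005.

[MPRV09] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. *CRYPTO*, 2009.

[PS16] K. Pietrzak, M. Skórski. Pseudoentropy: Lower-bounds for chain rules and transformations. *TCC*, 2016.

[RTTV08] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[TZ08] T. Tao, T. Ziegler. The primes contain arbitrarily long polynomial progressions. *Acta Mathematica*, 2008.

[Uhl74] D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Matematicheskie Zametki*, 1974.

[Zha11] J. Zhang. On the query complexity for showing dense model. *ECCC*, 2011.

## A The size loss for a uniform reference distribution

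**Claim A.1.** There is an absolute constant $c_0>0$ with the following property. In the setting of Theorem 2, suppose that $\delta=1/2$ and $\ln(1/\eta)\le c_0\varepsilon^{-2/3}$. Then part 2 holds with $Y$ uniform and with $\Lambda$ replaced by $1/(\varepsilon^2\ln^2(1/\eta))$.

*Proof.* Let $\omega^2=4\ln(8/\eta)$, and let $k$ be the largest even integer below $(51\omega^2\varepsilon)^{-2}$. For small $c_0$ we have $a:=\omega/\sqrt k\le1$. Put $\gamma=\cos^ka\le(\eta/8)^2$ and $S=\sum_iy_i$.

Let $Y^\circ$ be uniform on $\{\pm1\}^k$, and let $X^\circ$ have density $(1-\cos(aS))/(1-\gamma)$ with respect to it. Expectations without a subscript are under $Y^\circ$.

A $[-1,1]$-valued $(k/2)$-junta $g$ satisfies $|\mathbb E[g\cos(aS)]|\le\sqrt\gamma$. So its advantage is at most $(\gamma+\sqrt\gamma)/(1-\gamma)\le\eta/2$.

Let $D^\circ$ be $X^\circ$ conditioned on $S>0$, an event of probability exactly $1/2$. Then $\mathbb E_{D^\circ}S=\mathbb E_{X^\circ}|S|$. On the other hand, every $M^\circ$ that is $1/2$-dense in $Y^\circ$ has $\mathbb E_{M^\circ}S\le2\,\mathbb E[S_+]=\mathbb E|S|$.

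For integers $S$ we have Fejér's identity $|S|=\frac1\pi\int_0^\pi\frac{1-\cos(Su)}{1-\cos u}\,du$. It gives
$$\mathbb E_{X^\circ}|S|-\mathbb E|S|=\frac1{\pi(1-\gamma)}\int_0^\pi\frac{\frac12\cos^k(u+a)+\frac12\cos^k(u-a)-\gamma\cos^ku}{1-\cos u}\,du.$$
The numerator is nonnegative by convexity of $x\mapsto x^k$. On $[a,a+k^{-1/2}]$, the numerator is at least $1/4-\gamma\ge1/8$ and the denominator is at most $2a^2$. The difference is therefore at least $\sqrt k/(51\omega^2)$.

Hence some coordinate distinguishes $D^\circ$ from $M^\circ$ with advantage at least $1/(51\omega^2\sqrt k)>\varepsilon$. Now lift as in Section 8.3, with $d=k/2$. The resulting $Y$ is uniform, because the fibers of $z$ have equal size. ∎
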